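# Splitting finite concept lattices into independent blocks at minimum cost. Algorithms and tight bounds under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent subcontexts of a fuzzy context correspond to independent blocks of its concept lattice, but a single entry can destroy both decompositions. We study how few concepts have to be discarded in order to obtain independent blocks, for finite contexts over any finite multi-adjoint frame. The input is the context, of size $n$, and the lattice may be exponentially larger. We prove that, if two prescribed concepts can be separated by discarding at most $k$ concepts, then an optimal choice and a certificate of optimality can be computed in time $n^{O(1)}k^{O(\log\log k)}$. Under the Exponential Time Hypothesis (ETH), the order $\log\log k$ of this exponent cannot be improved, even for Boolean contexts. Without prescribed concepts the problem can be solved in time $n^{O(\log k)}$, and this exponent also has optimal order under ETH.

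*Keywords:* formal concept analysis, multi-adjoint framework, independent blocks, minimum separator, Exponential Time Hypothesis

## 1. Introduction

A large dataset is easier to process and to interpret when it falls into unrelated parts. Real datasets seldom do so exactly. It is therefore natural to ask how close a dataset is to being decomposable, and which information stands in the way.

Formal Concept Analysis (FCA) represents a dataset by a context, and the information in it by a lattice of concepts [13]. The multi-adjoint framework [18] extends FCA to graded data. Dubois and Prade [10] characterized the independent subcontexts of a Boolean context. Aragón, Medina and Ramírez-Poussa [3] introduced blocks of a lattice. Under normalization, boundary and chain conditions, they proved that a multi-adjoint context decomposes into independent subcontexts exactly when its lattice decomposes into independent blocks. Their stated aim is to obtain decomposition algorithms for imperfect data, and in [4] they obtain decompositions by removing entries below a threshold.

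The theorem of [3] describes the case in which nothing has to be discarded. This paper treats the general case, measuring the loss by the number of discarded concepts. This is a minimum cut problem in a graph that may have exponentially many vertices, and even counting them is #P-complete [15].

The closest algorithmic work does not minimize this loss. Rawson et al. [19] build the lattice, delete the concepts with small extent and compute the remaining components. Felde and Koyda [12] find, from the context, intervals whose removal leaves a sublattice. Berry and Sigayret [6] use separators of a different graph, whose vertices are the objects and attributes. We know of no earlier method that finds minimum separators of a concept lattice without building it.

For a finite context of size $n$ over a finite frame, and a budget of $k\ge4$ concepts, we obtain the following bounds.

| Task | Running time | Impossible under ETH |
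|---|---|---|
| Separate two given concepts by partitioning the objects and attributes | $(nk)^{O(1)}$ | |
| Separate two given concepts | $n^{O(1)}k^{O(\log\log k)}$ | $(nk)^{o(\log\log k)}$ |
| Separate some two concepts | $n^{O(\log k)}$ | $f(k)\,n^{o(\log k)}$, $f$ computable |

The second row is the main result (Theorems 16 and 17). Its upper bound rests on a structural fact: if two concepts are joined by $k$ internally disjoint paths of comparable concepts, then these paths can be chosen with only $nk^{O(\log\log k)}$ concepts in total. Its lower bound encodes an exhaustive search in a context that is much smaller than the search.

Section 2 collects the necessary notions. Section 3 introduces separators and relates them to subcontexts and to noise. The algorithm is given in Section 4 and the matching lower bound in Section 5. Section 6 treats the problem without prescribed concepts, and Section 7 contains the conclusions.

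## 2. Preliminaries

All sets of objects, attributes and truth values are finite, and $\log$ denotes the binary logarithm.

**Definition 1 ([18]).** A *multi-adjoint frame* consists of lattices $L_1,L_2$, a poset $P$ and conjunctors $\&_1,\dots,\&_m\colon L_1\times L_2\to P$, with implications satisfying
$$x\le z\swarrow^i y\iff x\mathbin{\&_i}y\le z\iff y\le z\nwarrow_i x .$$
A *context* $(A,B,R,\sigma)$ consists of disjoint sets $A$ of attributes and $B$ of objects, and mappings $R\colon A\times B\to P$ and $\sigma\colon A\times B\to\{1,\dots,m\}$. For $g\in L_2^B$ and $f\in L_1^A$, put
$$g^\uparrow(a)=\bigwedge_{b\in B}R(a,b)\swarrow^{\sigma(a,b)}g(b),\qquad f^\downarrow(b)=\bigwedge_{a\in A}R(a,b)\nwarrow_{\sigma(a,b)}f(a).$$
A *concept* is a pair $\langle g,f\rangle$ with $g^\uparrow=f$ and $f^\downarrow=g$. Ordered by their extents $g$, the concepts form a lattice $\mathcal M$.

The *size* of the context is $n=|A||L_1|+|B||L_2|$. The operations of the frame are given by tables, so comparisons, meets and joins in $\mathcal M$ take time $n^{O(1)}$.

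Let $\gamma_{b,y}$ be the least concept with $g(b)\ge y$, and $\mu_{a,x}$ the greatest concept with $f(a)\ge x$. Denote the sets of these fuzzy-object and fuzzy-attribute concepts by $\mathcal G$ and $\mathcal H$. Every concept is a join of members of $\mathcal G$ and a meet of members of $\mathcal H$ [18]. Since $|\mathcal G|+|\mathcal H|\le n$, we have $|\mathcal M|\le2^n$, and chains have at most $n+1$ elements.

A context is *Boolean* if $L_1=L_2=P=\{0,1\}$ with the usual conjunction. We then regard extents and intents as sets.

An element of a lattice is *proper* if it differs from $\bot$ and $\top$. We write $\mathcal M^\circ$ for the set of proper concepts, and $\Gamma$ for the graph on $\mathcal M^\circ$ in which distinct comparable concepts are adjacent.

**Definition 2 ([3]).** A *block* of a lattice is a sublattice, other than the whole lattice, that contains a proper element and contains every proper element comparable with one of its proper elements. Two blocks are *independent* if they share no proper element.

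The proper part of a block of $\mathcal M$ is a union of components of $\Gamma$. Conversely, if $\Gamma$ is disconnected, the sets $C\cup\{\bot,\top\}$, with $C$ a component, are independent blocks covering $\mathcal M$. The same holds in any finite lattice.

We use Menger's theorem [9]: for nonadjacent vertices $s,t$ of a finite graph, the maximum number of internally disjoint $s$–$t$ paths equals the minimum number of other vertices separating $s$ from $t$. In an explicitly given graph, both optima can be found in polynomial time by network flows.

The *Exponential Time Hypothesis* (ETH) [14] states that, for some $c>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{c\nu})$. We use it only for lower bounds.

**Remark 3.** The lower bounds will be proved for Boolean contexts. They carry over to every fixed frame with $L_1=L_2=P$ of at least two elements that has a conjunctor without zero-divisors, that is, with $x\mathbin{\&}y\ne\bot$ whenever $x,y\ne\bot$. Indeed, if this conjunctor is used everywhere and $R$ takes values in $\{\bot,\top\}$, then both derivation operators return the Boolean derivation of the support of their argument.

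## 3. Separators of a concept lattice

We begin with the central notion.

**Definition 4.** Let $s,t$ be incomparable concepts. An *$(s,t)$-separator* is a set $S\subseteq\mathcal M^\circ\setminus\{s,t\}$ that meets every $s$–$t$ path of $\Gamma$. Its least possible size is denoted by $\kappa(s,t)$. The minimum over all incomparable pairs is $\kappa(\mathcal M)$, which is infinite if $\mathcal M$ is a chain.

Thus $\mathcal M$ decomposes into independent blocks exactly when $\kappa(\mathcal M)=0$.

**Example 5.** In [3, Figure 2], changing one conjunctor merges two blocks. The merged part consists of the chains $C_2<C_7<C_9<C_{11}<C_{13}$ and $C_3<C_8<C_{10}<C_{12}<C_{14}$, with the further covers $C_2<C_8$, $C_7<C_{10}$, $C_9<C_{12}$ and $C_{11}<C_{14}$. These covers give four internally disjoint paths from $C_{13}$ to $C_3$, and $\{C_8,C_{10},C_{12},C_{14}\}$ is a separator. Hence $\kappa(C_{13},C_3)=4$.

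The next result shows that a separator gives a decomposition in the sense of [3], which can again be stored as a context.

**Proposition 6.** *Let $S$ be an inclusion-minimal $(s,t)$-separator.*

1. *Every $v\in S$ satisfies ${\downarrow}v\subseteq S\cup\{\bot\}$ or ${\uparrow}v\subseteq S\cup\{\top\}$.*
2. *With the induced order, $\mathcal M\setminus S$ is a lattice in which $s$ and $t$ lie in independent blocks.*
3. *This lattice is isomorphic to the concept lattice of a Boolean context that has at most $n(|S|+1)$ objects and attributes and decomposes into independent subcontexts. This context can be computed in time polynomial in $n$ and $|S|$.*

*Proof.* By minimality, $v$ has a neighbour in the component of $s$ in $\Gamma-S$ and another in the component of $t$. These neighbours are incomparable, so they lie both below or both above $v$. In the first case every proper concept above $v$ is adjacent to both, and so belongs to $S$. The second case is dual. This proves (1).

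Consequently $S\cup\{\bot,\top\}=D\cup U$ for a down-set $D\not\ni\top$ and an up-set $U\not\ni\bot$. If $x,y\in\mathcal M^\circ\setminus S$, then $x\wedge y\notin U$. Either $x\wedge y\notin S$, or $x\wedge y\in D$ and $\bot$ is the only common lower bound outside $S$. Thus $\mathcal M\setminus S$ has meets and a top element, and (2) follows.

Let $\mathcal G_S$ consist of the concepts $d\vee\gamma$ that lie in $\mathcal M^\circ\setminus S$, where $d\in S\cup\{\bot\}$ and $\gamma\in\mathcal G$. Define $\mathcal H_S$ dually. A join-irreducible element $x$ of $\mathcal M\setminus S$ is proper, since there the join of $s$ and $t$ is $\top$. If a lower cover $d$ of $x$ in $\mathcal M$ belongs to $S$, then $x=d\vee\gamma$ for some $\gamma\in\mathcal G$. Otherwise $x$ has only one lower cover in $\mathcal M$, so $x\in\mathcal G$.

Hence $\mathcal G_S$ is join-dense in $\mathcal M\setminus S$, and dually $\mathcal H_S$ is meet-dense. By the basic theorem of FCA [13], the context with objects $\mathcal G_S$, attributes $\mathcal H_S$ and incidence $\le$ has this lattice. Group its objects and attributes by the components of $\Gamma-S$. No incidence joins different groups, and each group contains one, between an atom and a coatom. These groups are the independent subcontexts. ∎

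Some separators come directly from the table. The *support* of $\langle g,f\rangle$ is the set of attributes and objects at which $f$ or $g$ is not the bottom value. The support of a proper concept contains an attribute and an object. A set $Z\subseteq A\cup B$ *cuts* a proper concept if its support meets both $Z$ and the complement of $Z$. Let $S_Z$ be the set of concepts cut by $Z$. We call $Z$ an *$(s,t)$-split* if it contains the support of $s$ and avoids that of $t$.

Call a pair $(a,b)$ *null* if $x\mathbin{\&_{\sigma(a,b)}}y\le R(a,b)$ forces $x=\bot$ or $y=\bot$. All pairs between independent subcontexts in the sense of [3] are null. The following result bounds the effect of exceptions, whatever the size of the table.

**Proposition 7.** *If $Z$ is an $(s,t)$-split, then $S_Z$ is an $(s,t)$-separator. If at most $e$ non-null pairs have exactly one member in $Z$, then $|S_Z|\le|L_1|^e+|L_2|^e-2$.*

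*Proof.* The supports of comparable proper concepts share an object. This gives the first assertion.

Let $A^*$ and $B^*$ be the attributes and objects in the exceptional pairs. Every concept satisfies $f(a)\mathbin{\&_{\sigma(a,b)}}g(b)\le R(a,b)$, so its support contains no null pair. If the support contains an attribute outside $A^*$ and an object outside $B^*$, it therefore lies on one side of $Z$. Thus a cut concept has a nonzero intent supported in $A^*$ or a nonzero extent supported in $B^*$. Either one determines the concept. ∎

The best separator of this special kind is easy to find.

**Proposition 8.** *In time $(nk)^{O(1)}$ one can find an $(s,t)$-split minimizing $|S_Z|$, or report that no such split has $|S_Z|\le k$.*

*Proof.* An object $b$ belongs to the support of $c$ exactly when $\gamma_{b,y}\le c$ for some $y\ne\bot$, and dually for attributes. So the concepts whose support contains two given elements $u,v\in A\cup B$ form a union of at most $n^2$ intervals. Any number $N$ of elements of an interval can be listed in time $(nN)^{O(1)}$, by starting at its bottom and joining members of $\mathcal G$.

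For each pair $u,v$, list $k+1$ such proper concepts, or all of them if there are fewer. Suppose that $Z$ cuts at most $k$ listed concepts. Then the list of every pair separated by $Z$ is complete, so every member of $S_Z$ is listed. It therefore suffices to minimize the number of listed concepts that are cut. This is a minimum cut problem between two vertex sets of an explicit hypergraph, which is solvable in polynomial time [16]. ∎

However, splits can be exponentially worse than general separators.

**Example 9.** Let $m\ge3$. Take attributes $a_i,a_i'$ and objects $b_i,b_i'$ for $1\le i\le m$, all distinct except that $b_1=b_1'$. The object $b_i$ has $a_j$, and $b_i'$ has $a_j'$, whenever $i\ne j$, and there are no other incidences. The proper extents are the nonempty proper subsets of $\{b_1,\dots,b_m\}$ and of $\{b_1',\dots,b_m'\}$.

For the concepts $s,t$ with extents $\{b_2\}$ and $\{b_2'\}$, discarding the extent $\{b_1\}$ suffices, and $\kappa(s,t)=1$. A split must separate $b_1$ from $b_2$ or from $b_2'$, so it cuts at least $2^{m-2}-1$ concepts.

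## 4. Computing minimum separators from the context

We will add disjoint paths one at a time, keeping only a small set of concepts in memory. Each addition may multiply the size of this set by about $n$, so the main task is to compress it again. We first prove the counting theorem that makes this possible.

Give the members of $\mathcal G$ the weights $1,2,4,\dots$. The *key* of a concept is the subset of $\mathcal G$ of least total weight whose join is that concept. Counting concepts through minimal generators is a standard device; see [2].

**Lemma 10.** *Every subset of a key is a key.*

*Proof.* Let $K'$ be a subset of a key $K$. If a lighter set $K''$ had the same join as $K'$, then $(K\setminus K')\cup K''$ would be lighter than $K$ and have the same join. ∎

An *interval model of thickness $w$* of a graph assigns a nonempty finite interval of integers to each vertex, so that adjacent vertices receive intersecting intervals and no integer lies in more than $w$ intervals. Such a model exists exactly when the pathwidth is less than $w$.

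**Theorem 11.** *Let $D\not\ni\top$ be a down-set of $\mathcal M$. If $\Gamma[D\setminus\{\bot\}]$ has an interval model of thickness $w\ge2$, then*
$$|D\setminus\{\bot\}|\le\Psi(n,w):=(n+w)\,w^5\,(3w)^{1+\ln(2\log w)} .$$
*The dual statement holds for up-sets.*

*Proof.* Identify the elements of $D$ with their keys. By Lemma 10 this family is closed under subsets. Nested nonempty keys have intersecting intervals.

We first bound the size $i$ of a key $K$. Among its nonempty subsets, choose one whose interval ends first, say of size $j$. It is comparable with $2^j+2^{i-j}-2$ nonempty subsets of $K$, including itself, and all their intervals contain that endpoint. Hence $2^{i/2+1}-2\le w$, which gives $i\le r:=\lfloor2\log w\rfloor$.

Let $N_i$ be the number of nonempty keys of size at most $i$, so $N_1\le n$. Scan the integers from left to right, and close a segment as soon as it contains the left endpoints of at least $w$ of these $N_i$ intervals. At most $N_i/w$ segments are closed, and one last segment remains. Each segment contains fewer than $2w$ left endpoints, so it meets at most $3w$ of these intervals.

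Now consider the keys of size $i+1$. Those whose interval is not contained in a segment contain the last point of a closed segment. There are at most $N_i$ of them.

Let $E$ be the family of those whose interval lies in one fixed segment. All $i$-subsets of members of $E$ have intervals meeting that segment, so there are at most $3w$ such subsets. Write the members of $E$ as increasing tuples. The Loomis–Whitney inequality [17] states that $|E|^i$ is at most the product of the sizes of the $i+1$ projections of $E$ that omit one coordinate. Therefore $|E|\le(3w)^{1+1/i}$.

It follows that $N_{i+1}\le2N_i+(N_i/w+1)(3w)^{1+1/i}$, and hence
$$N_{i+1}+w\le5\,(3w)^{1/i}(N_i+w).$$
Multiply these inequalities for $1\le i<r$, and use $5^r\le w^5$ and $\sum_{i<r}1/i\le1+\ln r$. ∎

Fix incomparable concepts $s,t$. A set $W\subseteq\mathcal M^\circ$ containing them is *$j$-linked* if $\Gamma[W]$ has $j$ internally disjoint $s$–$t$ paths. It is *$j$-critical* if no proper subset is $j$-linked.

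The next lemma is a familiar consequence of the lattice structure of minimum separators; compare [11, 20]. We include its proof.

**Lemma 12.** *If $W$ is $j$-critical and $j\ge1$, then $\Gamma[W]$ has an interval model of thickness $2j+2$.*

*Proof.* Fix $j$ internally disjoint paths, which must cover $W$. A *cut* is a choice of one interior vertex on each path that separates $s$ from $t$ in $\Gamma[W]$. By criticality and Menger's theorem, every interior vertex belongs to a cut.

A choice is a cut exactly when no edge joins a vertex strictly before it to a vertex strictly after it. This property is preserved by pathwise minima and maxima, so the cuts form a lattice. Take a maximal chain $S_0<\dots<S_N$ in it.

Every interior vertex $v$ belongs to some $S_a$. Otherwise $v$ would lie strictly between some $S_a$ and $S_{a+1}$ on its path. For a cut $T\ni v$, the cut $(T\vee S_a)\wedge S_{a+1}$ would then extend the chain.

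The indices $a$ with $v\in S_a$ form an interval $[p,q]$. Assign $[p-1,q]$ to $v$, and assign $[-1,N]$ to $s$ and $t$. The thickness is at most $2j+2$. If two intervals are disjoint, some $S_a$ has one of the vertices strictly before it and the other strictly after it, so they are not adjacent. ∎

For $W\subseteq\mathcal M^\circ$, let $W^+$ consist of $W$ and the proper concepts of the forms
$$w\vee\gamma\quad(w\in W\cup\{\bot\},\ \gamma\in\mathcal G),\qquad w\wedge\mu\quad(w\in W\cup\{\top\},\ \mu\in\mathcal H).$$
Then $|W^+|\le(n+1)(|W|+1)$. The following two lemmas show that this set can stand in for the whole lattice.

**Lemma 13.** *For every $v\in\mathcal M^\circ\setminus W$ there are $v^-,v^+\in W^+\setminus W$ with $v^-\le v\le v^+$.*

*Proof.* Take a minimal element $v^-$ of $\mathcal M^\circ\setminus W$ below $v$. A lower cover $w$ of it belongs to $W\cup\{\bot\}$. Some $\gamma\in\mathcal G$ lies below $v^-$ and not below $w$, so $v^-=w\vee\gamma$. The construction of $v^+$ is dual. ∎

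**Lemma 14.** *If $W$ is $j$-linked and $W^+$ is not $(j+1)$-linked, then every minimum $s$–$t$ separator of $\Gamma[W^+]$ is an $(s,t)$-separator, and $\kappa(s,t)=j$.*

*Proof.* Such a separator $S$ has $j$ elements and meets each of $j$ internally disjoint paths in $W$. Hence $S\subseteq W$.

Suppose that $\Gamma-S$ contains an $s$–$t$ path. For its vertices outside $W$ take $v^\pm$ from Lemma 13, and for the others put $v^\pm=v$. All these concepts lie in $W^+\setminus S$. We have $v^-\le v^+$, and $u^-\le v^+$ whenever $u\le v$. So they lie in one component of $\Gamma[W^+]-S$, a contradiction. Thus $\kappa(s,t)\le j$, and the $j$ paths give the reverse inequality. ∎

We can now carry out the compression.

**Proposition 15.** *From a $j$-linked set $W$, with $j\ge1$, a $j$-linked set of size at most $2+2\Psi(n,2j+2)$ can be computed in time polynomial in $n$ and $|W|$.*

*Proof.* Use the following procedure.

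1. Delete vertices until $W$ is $j$-critical, and choose $j$ internally disjoint paths. Every interior vertex is a *valley*, below both its neighbours on its path, or a *peak*, above both. Any other vertex could be skipped.
2. As long as possible, replace a valley by a smaller member of $W^+\setminus W$, or a peak by a larger one, updating $W$ each time.
3. If $W$ is $j$-critical, stop. Otherwise return to step 1.

Step 2 preserves $|W|$, the disjointness of the paths and the pattern of valleys and peaks. Each position moves in only one direction, so this step makes at most $n|W|$ replacements. Every return to step 1 decreases $|W|$. Hence the running time is polynomial.

At the end, Lemma 13 shows that every proper concept below a valley lies in $W$. The down-set generated by the valleys is therefore contained in $W\cup\{\bot\}$. By Lemma 12 and Theorem 11, there are at most $\Psi(n,2j+2)$ valleys. The same bound holds for peaks. ∎

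This gives the first half of the main result.

**Theorem 16.** *Let a finite context of size $n$ over a finite multi-adjoint frame, incomparable concepts $s,t$ and an integer $k\ge4$ be given. In time $n^{O(1)}k^{O(\log\log k)}$ one can decide whether $\kappa(s,t)\le k$ and, if so, compute:*

- *a minimum $(s,t)$-separator and the decomposed context of Proposition 6;*
- *$\kappa(s,t)$ internally disjoint $s$–$t$ paths with $nk^{O(\log\log k)}$ concepts in total, which certify that the separator is minimum.*

*Proof.* Start with the $0$-linked set $W=\{s,t\}$. Given a $j$-linked set $W$, construct $\Gamma[W^+]$. If $W^+$ is not $(j+1)$-linked, Lemma 14 gives a minimum separator, and $W$ contains the paths. Otherwise compress $W^+$ to a $(j+1)$-linked set by Proposition 15 and continue. If $j$ reaches $k+1$, report that $\kappa(s,t)>k$.

There are at most $k+1$ rounds. Each takes time polynomial in $\Psi(n,2k+2)=nk^{O(\log\log k)}$. ∎

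The procedure uses $k$ only as a stopping rule, so $\kappa(s,t)$ need not be known in advance. Applied to all incomparable pairs in $\mathcal G\cup\mathcal H$, it finds within the same bound a cheapest decomposition in which two independent blocks each contain a proper fuzzy-object or fuzzy-attribute concept.

## 5. Optimality of the exponent

The factor $\log\log k$ came from a harmonic sum in Theorem 11. We now show that, under ETH, no algorithm can avoid it.

**Theorem 17.** *Assume ETH. No algorithm decides whether $\kappa(s,t)\le k$ for Boolean contexts in time $(nk)^{o(\log\log k)}$. For every constant $C\ge1$, this remains true under the promise that $\kappa(s,t)\le k$ or $\kappa(s,t)>k^C$.*

The context will simulate a search through all assignments of a formula. If the search is completed, it gives very many disjoint paths. A satisfying assignment interrupts the search, and few concepts bridge the interruption.

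Two known ideas enter the encoding. One is to check rows of a bivariate polynomial against its columns, as in verifiable secret sharing [5]. The other is to make longer prefixes of a message recoverable from more pieces, as in priority encoding [1].

Let $\Phi$ be a 3-CNF formula without repeated clauses. By adding unused variables, which increases their number by at most a constant factor, we may assume that it has $\nu=\ell\beta$ variables, where $\beta=\ell4^\ell$ and $\ell\ge4$.

### 5.1. Encoding assignments

Let $F$ be the field with $2^{4\ell}$ elements. For $1\le i\le\ell$, put
$$r_i=2^{i-1},\qquad r=r_\ell,\qquad V_i=F^{(r/r_i)^2}.$$
Then $|V_i|=2^{\beta/r_i^2}$. A bivariate polynomial with coefficients in $V_i$ and degree less than $r_i$ in each variable is specified by arbitrary values on a fixed $r_i\times r_i$ grid in $F^2$. In a basis over the two-element field, these values form $\beta$ bits.

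We identify a word $z\in\{0,1\}^\nu$ with the tuple $(p_1,\dots,p_\ell)$, where $p_i$ is the polynomial specified by its $i$-th group of $\beta$ bits. This identification respects addition modulo 2. Write $z(x,y)=(p_1(x,y),\dots,p_\ell(x,y))$.

A *line* is a tuple of $\ell$ univariate polynomials, the $i$-th having coefficients in $V_i$ and degree less than $r_i$. The rows $z(x,\cdot)$ and columns $z(\cdot,y)$ are lines. There are $2^{\sum_i\beta/r_i}\le2^{2\beta}$ lines. Each bit in the $i$-th group can be read from the $i$-th component of one fixed column.

**Lemma 18.** *Let $I,J\subseteq F$ be nonempty.*

1. *If lines $u_x$ $(x\in I)$ and $v_y$ $(y\in J)$ satisfy $u_x(y)=v_y(x)$ on $I\times J$, then some word takes these values on $I\times J$.*
2. *There are at most $|V_i|^{\min(|I|,r_i)\min(|J|,r_i)}$ possible restrictions of $p_i$ to $I\times J$. If $|I|,|J|\ge r_i$, the restriction determines $p_i$.*
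3. *If $z$ and $z'$ agree on $I\times J$, then some word agrees with $z$ on $I\times F$ and with $z'$ on $F\times J$.*

*Proof.* Work in component $i$. Choose $I'\subseteq I$ and $J'\subseteq J$ of sizes $\min(|I|,r_i)$ and $\min(|J|,r_i)$. Polynomials of degree less than $r_i$ that agree on $I'$ agree on $I$, and similarly for $J'$ and $J$.

For (1), interpolate on $I'\times J'$. The agreement extends along rows to $I'\times J$, and then along columns to $I\times J$. The same argument shows that the values on $I'\times J'$ determine the restriction, which gives (2).

For (3), let $\lambda_x$, $x\in I'$, be the Lagrange polynomials of $I'$. The polynomial
$$p_i'(X,Y)+\sum_{x\in I'}\lambda_x(X)\,(p_i-p_i')(x,Y)$$
equals $p_i'$ on $F\times J$. It equals $p_i$ on $I'\times F$, and hence on $I\times F$. ∎

### 5.2. The search and its context

The set $Q$ of *states* consists of the pairs $(h,\varepsilon)$, with $0\le h\le\nu$ and $\varepsilon\in\{0,1\}$, and a further state $*$. The *depth* of $(h,\varepsilon)$ is $h$, and that of $*$ is $\nu$. A *configuration* is a pair $(q,z)$ of a state and a word. Its *value* is
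$$\operatorname{val}((h,\varepsilon),z)=\sum_{j\le h}z_j2^{-j}+\varepsilon2^{-h},\qquad\operatorname{val}(*,z)=\operatorname{val}((\nu,1),z).$$

Let $e_h$ be the $h$-th unit word. We use the following *rules*, for $1\le h\le\nu$, with one rule of the last kind for each clause.

| Source | Target | Shift $\delta$ | Guard |
|---|---|---|---|
| $(h-1,0)$ | $(h,0)$ | $0$ | $z_h=0$ |
| $(h,1)$ | $(h,0)$ | $e_h$ | $z_h=0$ |
| $(h,1)$ | $(h-1,1)$ | $e_h$ | $z_h=1$ |
| $*$ | $(\nu,1)$ | $0$ | none |
| $(\nu,0)$ | $*$ | $0$ | $z$ falsifies the clause |

If $z$ satisfies the guard of a rule with source $q$ and target $q'$, then $(q,z)\to(q',z+\delta)$ is a *move*. The following facts are read from the table.

- Moves of the first four kinds preserve the value. Those of the last kind increase it by $2^{-\nu}$.
- The unordered pair of states of a rule determines its source, target and shift.
- If $h$ is the larger depth in a rule, then the other depth is at least $h-1$, the shift is $0$ or $e_h$, and the guard reads only bits of index at most $h$.

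For a rule $\rho$, let $Y_\rho\subseteq F$ index the at most three columns from which its guard reads. Define a Boolean context as follows.

- The objects are the triples $(q,x,u)$, with $q\in Q$, $x\in F$ and $u$ a line. We call $x$ the *position*.
- The attributes are the triples $(\rho,y,(v_\eta)_{\eta\in Y_\rho\cup\{y\}})$, with $y\in F$ and lines $v_\eta$ that satisfy the guard of $\rho$ when read as columns.
- Such an attribute *shows* the columns $v_\eta$ to the source of $\rho$, and the columns $v_\eta+\delta(\cdot,\eta)$ to its target.
- The object $(q,x,u)$ has this attribute exactly when $x\ne y$, $q$ is the source or target of $\rho$, and, for every $\eta\in Y_\rho\cup\{y\}$, the value $u(\eta)$ is the value at $x$ of the column $\eta$ shown to $q$.

There are $O(\nu^3)$ rules, so the context has size $2^{O(\beta)}$ and can be written in time $2^{O(\beta)}$. No object has all attributes and no attribute belongs to all objects. Hence a concept is proper exactly when its extent and intent are nonempty.

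For a proper concept $c$, let $Q_c$ and $I_c$ be the sets of states and positions in its extent. Let $J_c$ be the union of the sets $Y_\rho\cup\{y\}$ over its intent. We say that a configuration $(q,z)$ *fits* $c$ if $q\in Q_c$ and every object $(q,x,u)$ of the extent satisfies $u(\eta)=z(x,\eta)$ for all $\eta\in J_c$.

**Lemma 19.** *Let $c$ be a proper concept.*

1. *We have $|Q_c|\le2$, and each state of $Q_c$ occurs with every position of $I_c$. If $Q_c=\{q,q'\}$ has two elements, then all rules in the intent have the same shift $\delta$, and $(q,x,u)$ is in the extent exactly when $(q',x,u+\delta(x,\cdot))$ is.*
2. *For each $q\in Q_c$, some $(q,z)$ fits $c$. For any such $z$, the objects of state $q$ in the extent are*
$$\{(q,x,u)\mid x\in I_c,\ u(\eta)=z(x,\eta)\text{ for all }\eta\in J_c\}.\tag{1}$$
3. *If $c\le c'$ and $c'$ is proper, then some configuration fits both concepts.*

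*Proof.* An attribute is incident with only two states. If both occur in the extent, they determine the shift of every rule in the intent. The two objects in part 1 then have the same incidences with the intent. This proves part 1.

Fix $q\in Q_c$, $x\in I_c$ and $\eta\in J_c$. All objects $(q,x,u)$ of the extent have the same value $u(\eta)$, namely the value at $x$ of any column $\eta$ shown to $q$ by the intent. Lemma 18(1) gives a fitting word. Incidence with the intent depends only on $q$, $x$ and these values, which proves formula (1).

For part 3, take $q\in Q_c$, and let $(q,z)$ and $(q,z')$ fit $c$ and $c'$. Since $J_{c'}\subseteq J_c$ and the extent of $c$ is contained in that of $c'$, the two words agree on $I_c\times J_{c'}$. Apply Lemma 18(3). ∎

For $\varnothing\ne I\subsetneq F$, let $c_I(q,z)$ be the concept generated by the objects $(q,x,z(x,\cdot))$ with $x\in I$. Suppose that $(q,z)\to(q',z')$ is a move by the rule $\rho$. The generating objects of both configurations have all the attributes $(\rho,y,(z(\cdot,\eta))_\eta)$ with $y\notin I$. Therefore each of the three concepts
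$$c_I(q,z)\ \le\ c_I(q,z)\vee c_I(q',z')\ \ge\ c_I(q',z')\tag{2}$$
is proper and satisfies $I_c=I$ and $J_c\supseteq F\setminus I$.

Fix $I_0\subseteq F$ with $|I_0|=|F|/2$, and put
$$s=c_{I_0}((0,0),0),\qquad t=c_{I_0}((0,1),0).$$
The preceding observation applies to both, through the moves $((0,0),0)\to((1,0),0)$ and $((1,1),e_1)\to((0,1),0)$. These moves have no state in common. Hence $s$ and $t$ have disjoint extents and are incomparable.

### 5.3. The two cases

We first treat the case in which the search is completed.

**Proposition 20.** *If $\Phi$ is unsatisfiable, then $\kappa(s,t)\ge2^{|F|/2}-2$.*

*Proof.* We claim that moves lead from $((h,0),z)$ to $((h,1),z)$ whenever all bits of $z$ after the $h$-th are zero. For $h=\nu$, use a falsified clause and pass through $*$. To go from $h$ to $h-1$, apply in turn the first rule, the claim for $h$, the second rule, the claim for $h$ and the third rule.

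Thus moves lead from $((0,0),0)$ to $((0,1),0)$. For every nonempty $I\subsetneq I_0$, formula (2) turns them into a walk from a concept below $s$ to a concept below $t$. Every concept on this walk has $I_c=I$. So the walks are pairwise disjoint and avoid $s$ and $t$, and a separator must meet each of them. ∎

In the other case there is a small separator.

**Proposition 21.** *If $\Phi$ is satisfiable, then $\kappa(s,t)\le2^{3\beta}$.*

*Proof.* Let $z^*$ satisfy $\Phi$, and put $\theta=\sum_jz_j^*2^{-j}+2^{-\nu-1}$. No configuration has value $\theta$. Call a configuration *low* or *high* according as its value is below or above $\theta$. Moves preserve this distinction, because no move of the last kind has $z=z^*$.

Let $S$ be the set of proper concepts that are fitted by both a low and a high configuration. Every other proper concept has a well-defined side. By Lemma 19(3), the side is constant on each component of $\Gamma-S$.

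The *level* of a proper concept $c$ is the largest $i\le\ell$ with $r_i\le\min(|I_c|,|J_c|)$. By Lemma 18(2), for fixed $q\in Q_c$, all words $z$ such that $(q,z)$ fits $c$ have the same first $i\beta$ bits.

*Claim. If $c\in S$ has level $i$, then $i<\ell$, and every word in a configuration fitting $c$ has the same first $i\beta$ bits as $z^*$.*

Suppose first that all states of $Q_c$ have depth at most $i\beta$. For each state, all fitting configurations then have the same value. If there is only one state, this gives $c\notin S$.

If there are two, choose an attribute of the intent, with source $q$ and target $q'$, and a fitting $(q,z)$. Its columns $v_\eta$ agree with $z(\cdot,\eta)$ on $I_c$. Since $|I_c|\ge r_i$, they coincide in the first $i$ components. The guard reads only these components, so $z$ satisfies it. Thus $(q,z)\to(q',z+\delta)$ is a move, and both ends fit $c$ by Lemma 19(1). Again $c\notin S$.

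So some state of $Q_c$ has depth greater than $i\beta$, and in particular $i<\ell$. All states of $Q_c$ then have depth at least $i\beta$, and the shift between them, if there are two, does not affect the first $i\beta$ bits. Hence all fitting configurations have a common prefix $w$ of that length. In binary notation, their values lie in $[0.w,\ 0.w+2^{-i\beta}]$. Since $c\in S$, this interval contains $\theta$, so $w$ is a prefix of $z^*$. The claim follows.

The concepts $s$ and $t$ have level $\ell$, so they do not belong to $S$. They are fitted by configurations of values $0$ and $1$. Therefore $S$ is an $(s,t)$-separator.

It remains to count $S$. By Lemma 19(1), a concept $c\in S$ is determined by $Q_c$, a state $q\in Q_c$ and the set (1). There are at most $|Q|^2$ choices for $Q_c$ and $q$. Fix a fitting $(q,z)$, and let $i$ be the level of $c$. By the claim,
$$m:=\min(|I_c|,|J_c|)<r_{i+1}\le r .$$

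In formula (1) we may replace $J_c$ by a subset $\tilde J$ of size $\min(|J_c|,r)$, because lines that agree at $r$ points are equal.

Next, $I_c$ or its complement has fewer than $r$ elements. Indeed, if $|I_c|\ge r$, then $|J_c|<r$, and every column $\eta$ shown to $q$ by the intent equals $z(\cdot,\eta)$. The object $(q,x,z(x,\cdot))$ then belongs to the extent for every $x\notin J_c$.

There are consequently at most $2(|F|+1)^{2r}$ choices for $(I_c,\tilde J)$, and this pair determines $m$ and $i$.

Finally, consider the restriction of $z$ to $I_c\times\tilde J$. Its first $i$ components are those of $z^*$. By Lemma 18(2), the number of choices for the other components is at most
$$\prod_{j>i}|V_j|^{mr_j}\le\prod_{j>i}2^{\beta r_{i+1}/r_j}\le2^{2\beta}.$$
Altogether,
$$|S|\le(2\nu+3)^2\cdot2^{1+(4\ell+1)2^\ell}\cdot2^{2\beta}\le2^{3\beta},$$
since $\beta=\ell4^\ell$ and $\ell\ge4$. ∎

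*Proof of Theorem 17.* Put $k=2^{3\beta}$. Since $|F|=16^\ell$, we have $2^{|F|/2}-2>k^C$ for all large $\ell$. By Propositions 20 and 21, the instance satisfies the promise, and $\kappa(s,t)\le k$ exactly when $\Phi$ is satisfiable.

Moreover, $nk=2^{O(\beta)}$ and $\log\log k=\Theta(\ell)$. An algorithm with running time $(nk)^{o(\log\log k)}$ would therefore decide satisfiability in time $2^{o(\ell\beta)}=2^{o(\nu)}$, contrary to ETH. ∎

## 6. Separators without prescribed concepts

If no concepts are prescribed, one block may consist of a single proper concept that is hard to locate. This changes the complexity.

**Theorem 22.** *For finite contexts over finite multi-adjoint frames and $k\ge4$, one can decide whether $\kappa(\mathcal M)\le k$, and if so find an optimal separator, in time $n^{O(\log k)}$. Under ETH, no algorithm decides this in time $f(k)\,n^{o(\log k)}$ for a computable function $f$, even for Boolean contexts.*

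*Proof.* *Upper bound.* We may assume that $k\le2^n$. Let $W$ be the set of proper concepts that are joins of at most $\log(k+1)$ members of $\mathcal G$, or meets of at most that many members of $\mathcal H$.

By Lemma 10, a concept whose key has size $i$ has at least $2^i$ concepts below or equal to it. So Proposition 6(1) shows that every minimal separator $S$ with $|S|\le k$ is contained in $W$. By Lemma 13, every component of $\Gamma-S$ meets $W^+$. It therefore suffices to apply Theorem 16 to the incomparable pairs in $W^+$. There are $n^{O(\log k)}$ pairs, and $k^{\log\log k}=(\log k)^{\log k}\le n^{\log k}$.

*Lower bound.* Consider a graph whose $N$ vertices are partitioned into nonempty classes $V_1,\dots,V_r$. Under ETH, the existence of a clique with one vertex in each class cannot be decided in time $f(r)N^{o(r)}$ for any computable $f$ [7, 8].

Put $k=2^{r+1}$ and let $T$ be a set of $2r+10$ *tags*. A *hub* is a pair $(i,\tau)$ with $1\le i\le r$ and $\tau\in T$. The objects are the vertices and the hubs, and the attributes are a second copy of them. Incidence is symmetric:

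- two vertices are incident if they are equal, or adjacent and in different classes;
- a vertex of $V_i$ and a hub $(j,\tau)$ are incident if $i\ne j$;
- two hubs are incident if their tags differ.

The size is $O(N+r^2)$. Again, a concept is proper exactly when its extent and intent are nonempty. For $\varnothing\ne Z\subsetneq T$, there is a proper concept $c_Z$ whose extent consists of the hubs with tags in $Z$, and whose intent consists of the other hubs.

If $K$ is a clique with one vertex in each class, then $(K,K)$ is a proper concept. It is comparable with fewer than $2^{r+1}$ other concepts, and with no $c_Z$. Hence $\kappa(\mathcal M)\le k$.

Suppose now that there is no such clique. Then every proper concept contains a hub in its extent or intent. Otherwise both would meet every class, and their incidences would give a clique.

Let $E(c)$ and $H(c)$ be the sets of tags in the extent and the intent of $c$. They are disjoint, so every proper concept satisfies at least one of the following:

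- (a) $H(c)\ne\varnothing$ and $|E(c)|\le|T|/2$;
- (b) $E(c)\ne\varnothing$ and $|H(c)|\le|T|/2$.

Let $Z\ne\varnothing,T$. In case (a), the extent of $c$ misses some class $V_j$. If $Z\supseteq E(c)$, the intent of $d=c\vee c_Z$ contains every $(j,\tau)$ with $\tau\notin Z$. Thus $d$ is proper and $E(d)=Z$. In case (b), if $Z\cap H(c)=\varnothing$, then dually $d=c\wedge c_Z$ is proper and $E(d)=Z$.

Let $S$ be a set of at most $k$ proper concepts, and let $c^1,c^2\in\mathcal M^\circ\setminus S$. Choose $\Omega\subseteq T$ uniformly at random. Put $Z_i=\Omega\cup E(c^i)$ if $c^i$ satisfies (a), and $Z_i=\Omega\setminus H(c^i)$ otherwise. Each of $\Omega,Z_1,Z_2$ takes any given value with probability at most $2^{-|T|/2}$.

Since $3(k+2)2^{-|T|/2}<1$, there is a choice for which none of these three sets is $\varnothing$, $T$, or $E(c)$ for some $c\in S$. For this choice, $c^i$ is joined in $\Gamma-S$ to $c_\Omega$, through the corresponding $d$ and $c_{Z_i}$. Hence $\Gamma-S$ is connected, and $\kappa(\mathcal M)>k$. As $\log k=r+1$, the lower bound follows. ∎

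## 7. Conclusions and future work

We have measured the distance of a finite fuzzy context from decomposability by the number of concepts that must be discarded. For two prescribed concepts, an optimal decomposition and a proof of its optimality can be obtained from the context in time $n^{O(1)}k^{O(\log\log k)}$. No normalization, boundary condition or absence of zero-divisors is needed. Under ETH the exponent has optimal order, as does the exponent in the bound $n^{O(\log k)}$ for the problem without prescribed concepts.

Three questions remain open. The first is the complexity of separating several prescribed concepts at once, or of requiring blocks of comparable size. The second is the corresponding problem for the Hasse diagram, to which Lemma 14 does not extend directly. The third concerns infinite sets of truth values, where the number of discarded concepts has to be replaced by another measure of loss.
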